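\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\wh}{\widehat}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\op}{\mathrm{op}}
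\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Stealing Any One-Hidden-Layer Network from Noisy Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network with one hidden layer can be copied by anyone who is able to evaluate it exactly at arbitrary real inputs. Chen, Klivans and Meka \cite{CKM21} proved this for worst-case ReLU networks under the Gaussian distribution, and raised the possibility that suitable noise in the answers could make the task provably hard. We determine how much noise this takes.

Our main result is a polynomial time algorithm that learns any one-hidden-layer network, with arbitrary unknown Lipschitz activations, under any distribution on $\{0,1\}^n$ or $[-1,1]^n$. It needs no separation between the neurons and its queries never leave the domain. It tolerates random noise of any polynomial variance, together with an adversarial perturbation of size $k^{-1/2}$, where $k$ is the width and we suppress polynomial factors in the dimension, norm and accuracy. We also show that the exponent $1/2$ is optimal, assuming the hardness of Learning with Errors.

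The algorithm builds on the approach of Liu and Moitra \cite{LM24} to stealing low-rank language models: express each prefix of the input as a bounded combination of sampled prefixes, and compute the coefficients by convex programming at inference time. The new ingredient is a Euclidean version of their spanners, for which the error does not grow with the rank. The same algorithm learns multi-head attention layers and mixtures of multinomial logits, in time polynomial in the number of heads or components.
\end{abstract}

\section{Introduction}

The owner of a trained network who lets others query it runs the risk of having it copied. For ReLU networks the standard attack is geometric. The attacker walks along a line, locates a point where the slope changes, and reads off a neuron by finite differences \cite{MSDH19,CJM20}. Chen, Klivans and Meka \cite{CKM21} turned this into a polynomial time algorithm that learns every one-hidden-layer ReLU network with respect to the Gaussian distribution. Daniely and Granot \cite{DG21} showed how to recover networks in general position exactly.

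These attacks ask a lot of the interface. It must accept arbitrary real vectors, including ones that differ by a tiny amount, and it must answer with high precision. The owner can withhold both. Features are often discrete, in which case there is no line to walk along, and answers can be rounded or randomized. Indeed, \cite{CKM21} suggest that the right level and kind of noise might lead to a provable safeguard.

\begin{question}
Can noise in the answers make a one-hidden-layer network hard to steal? If so, what kind of noise, and how much?
\end{question}

Behind this lies a basic problem in learning theory, which to our knowledge was open even without noise. In the PAC model with membership queries, inputs come from an arbitrary distribution on the Boolean cube, and queries must be Boolean too.

\begin{question}
Are one-hidden-layer networks with real weights learnable in polynomial time from membership queries, under every distribution?
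\end{question}

We answer both questions. Our starting point is the work of Liu and Moitra \cite{LM24} on a different problem, that of learning low-rank distributions over sequences from conditional samples.

\subsection{Main Results}

We allow each neuron to have its own activation, which the learner does not know.

\begin{definition}[Network]\label{def:network}
A network of width $k$ and norm at most $L$, where $L\ge1$, is a function
\[
f(x)=\sum_{j=1}^k\sigma_j(\langle w_j,x\rangle)
\]
where each $\sigma_j:\R\to\R$ is $1$-Lipschitz, $\sum_j\norm{w_j}_1\le L$ and $|f(0)|\le L$.
\end{definition}

A ReLU network $c+\sum_j a_j\relu(\langle v_j,x\rangle-b_j)$ has this form with $w_j=|a_j|v_j$. Our query model has two kinds of noise.

\begin{definition}[Noisy Query]\label{def:query}
A $(\delta,\nu)$-noisy oracle for $f$ on a domain $\calX$ is specified by a function $\tf:\calX\to\R$ with $|\tf(x)-f(x)|\le\delta$ for all $x$. On query $x\in\calX$ it returns $\tf(x)+\xi$, where, conditioned on the past, $\xi$ has mean zero and variance at most $\nu^2$.
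\end{definition}

The function $\tf$ is fixed before learning begins, but is otherwise arbitrary and may depend on $f$ and on the input distribution. It models rounding, as well as any perturbation that persists when a query is repeated. We say that an algorithm \emph{$\eps$-learns} $f$ under a distribution $\calD$ if, given unlabeled samples from $\calD$ and access to the oracle, with probability at least $1-\eps$ it outputs a hypothesis $\wh f$ such that
\[
\Pr_{x\sim\calD}\left[|\wh f(x)-f(x)|>\eps\right]\le\eps\,.
\]
The hypothesis makes no queries, and our running time bounds also cover evaluating it.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ for which the following holds. Let $\calX$ be $\{0,1\}^n$ or $[-1,1]^n$, let $\calD$ be any distribution on $\calX$, and let $0<\eps<1$. Given a $(\delta,\nu)$-noisy oracle on $\calX$ for an unknown network $f$ of width $k$ and norm at most $L$, where
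\[
\delta\le\frac{c\,\eps^7}{n^4L^2}\cdot\frac1{\sqrt k}\,,
\]
there is an algorithm that $\eps$-learns $f$ under $\calD$ using $\poly(n,k,L,\nu,1/\eps)$ samples, queries and time.
\end{theorem}

The queries are made in a single round. Each is obtained by joining the beginning of one sample to the end of another and changing at most one coordinate. Our second result shows that the dependence of $\delta$ on the width is the right one.

\begin{theorem}\label{thm:hard}
Assume that Learning with Errors with polynomial modulus is hard (Assumption~\ref{assume:lwe}), and fix any integer $C\ge7$. No polynomial time algorithm $0.1$-learns ReLU networks of width $k=n^C$ and norm at most $40n^2$, under all distributions on $\{0,1\}^n$, from a $(\delta,0)$-noisy oracle with
\[
\delta=n^3\cdot\frac1{\sqrt k}\,.
\]
\end{theorem}

Since $C$ is arbitrary, the factor $k^{-1/2}$ in Theorem~\ref{thm:main} cannot be replaced by $k^{-1/2+\zeta}$ for any $\zeta>0$, whatever polynomial in $n,L,1/\eps$ accompanies it. Thus fresh random noise is not a defense, and a persistent perturbation can become one at the scale $k^{-1/2}$.

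Theorem~\ref{thm:main} follows from a general result (Theorem~\ref{thm:general}) that also applies to two other standard models. An \emph{attention layer} with $H$ heads, on sequences of $n$ tokens from an alphabet of size $q$, is a function
\begin{equation}\label{eq:attention}
f(x)=\sum_{j=1}^H\frac{\sum_{i=1}^n v_j(i,x_i,x_n)\,e^{s_j(i,x_i,x_n)}}{\sum_{i=1}^n e^{s_j(i,x_i,x_n)}}
\end{equation}
with arbitrary scores $|s_j|\le B$ and values $|v_j|\le1$. A \emph{mixture of $k$ multinomial logits} has mixing weights $\pi_j$ and arbitrary item weights $a_{ji}>0$. When offered a slate $S\subseteq[n]$, it chooses $i\in S$ with probability $\sum_j\pi_j\,a_{ji}/\sum_{l\in S}a_{jl}$.

\begin{corollary}\label{coro:other}
\begin{enumerate}
\item Attention layers can be $\eps$-learned under any distribution in time $\poly(n,q,H,B,\nu,1/\eps)$, from a $(\delta,\nu)$-noisy oracle with $\delta\le1/\poly(n,q,H,B,1/\eps)$.
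\item Suppose we can sample slates from an arbitrary distribution $\calD$, and observe the choice of a mixture of $k$ multinomial logits on any slate we offer. In time $\poly(n,k,1/\eps)$ and with probability $1-\eps$, we can learn to predict the choice probabilities to $\ell_1$ error $\eps$ on a $1-\eps$ fraction of slates under $\calD$.
\end{enumerate}
\end{corollary}

\subsection{Discussion}

Our algorithm never looks for a neuron, which is why it needs no separation or general position. It treats the input as a sequence and the network as a machine that reads this sequence. The idea we take from \cite{LM24} is that one should not learn transition matrices for such a machine, because their errors multiply. One should store raw tables, and solve a convex program with bounded coefficients when a prediction is needed. The errors then add.

The hypothesis is therefore a convex program and not a network, whereas \cite{CKM21} output a network. We have not optimized the polynomials, and our upper and lower bounds on $\delta$ match only up to factors polynomial in $n$, $L$ and $1/\eps$.

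Two other features of Theorem~\ref{thm:main} are unavoidable. We cannot be accurate on all inputs, since a single ReLU computes the indicator of a hidden point of the cube. We also need queries, since a parity is a Lipschitz function of one linear form, and so learning from noisy random examples is as hard as learning noisy parities.

\subsection{Related Work}

For real inputs, the work closest to ours is that of Liu \cite{Liu25}, who recovers the directions and the function from noisy queries, for general activations. That algorithm is Fourier analytic. It queries real points, and requires that no two directions be nearly identical. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{DKK24} learn one-hidden-layer ReLU networks agnostically with queries under the Gaussian distribution, in time $\poly(n)2^{\poly(k/\eps)}$.

On the cube, Gopalan, Klivans and Meka \cite{GKM12} learn functions of a constant number of halfspaces under product distributions, by comparing prefixes of the input. For arbitrary distributions, Beimel, Bergadano, Bshouty, Kushilevitz and Varricchio \cite{BBB00} extend Angluin's algorithm \cite{Ang87} to functions of exactly low rank. This covers networks with polynomially bounded \emph{integer} hidden weights, given \emph{exact} answers. The tables we query are of the same kind as theirs, and as those used in tensor-train cross approximation \cite{OT10}.

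Noise-tolerant algorithms for low-rank sequence models were given by Kakade, Krishnamurthy, Mahajan and Zhang \cite{KKMZ23} under a conditioning assumption, and by Liu and Moitra \cite{LM24} without one. Golowich, Liu and Shetty \cite{GLS25} treat language models of approximately low logit rank. They replace the step-by-step KL projections of \cite{LM24} with a linear program that ties together the coefficients at all positions, and we use this device as well. Their final error is polynomial in the rank and the approximation error. Section~\ref{sec:overview} explains why such a bound does not suffice here.

Attention has been learned from value queries on real-valued inputs in \cite{BSHK26,KK26}, with the aim of recovering parameters. For mixtures of multinomial logits, Chierichetti, Kumar and Tomkins \cite{CKT18} and Tang \cite{Tan20} recover the parameters when $k=2$. Corollary~\ref{coro:other} asks only for prediction, and in exchange handles every instance and any number of heads or components.

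Our lower bound combines three known ideas: signatures as a way to disable queries \cite{AK95}, lattice-based hardness of a periodic neuron \cite{SZB21}, and sparsifying a wide network by sampling \cite{Bar93}.

\section{Basic Setup}\label{sec:setup}

\paragraph{Notation} Let $\Sigma$ be an alphabet of size $q$. For $x\in\Sigma^n$ we write $x_{\le t}$, $x_{<t}$ and $x_{>t}$ for the corresponding substrings, and we denote concatenation by juxtaposition. We call $h\in\Sigma^t$ a history and $z\in\Sigma^{n-t}$ a future. For $f:\Sigma^n\to\R$, let $\mathbf F^{(t)}$ be the matrix with entries $\mathbf F^{(t)}[h,z]=f(hz)$. For vectors, $\norm{\cdot}$ is the Euclidean norm. For matrices, $\norm{\cdot}_{\op}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ are the operator, Frobenius and nuclear norms.

\medskip
We measure the distance from $\mathbf F^{(t)}$ to a low-rank matrix in the factorization norm $\gamma_2$ (see e.g.\ \cite{LMSS07}).

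\begin{definition}[Factorable Matrix]
A matrix $E$ is $g$-factorable if there are vectors $u_h,v_z$ in a Hilbert space with $E[h,z]=\langle u_h,v_z\rangle$ and $\norm{u_h}^2,\norm{v_z}^2\le g$ for all $h,z$.
\end{definition}

\begin{definition}[Compressibility]
A matrix is $(r,g)$-compressible if it is the sum of a matrix of rank at most $r$ and a $g$-factorable matrix. A function $f:\Sigma^n\to\R$ is $(r,g)$-compressible if $\mathbf F^{(t)}$ is $(r,g)$-compressible for every $t\in[n]$.
\end{definition}

Here is our general learning result. What matters is that the condition on $g$ does not involve $r$.

\begin{theorem}\label{thm:general}
Let $f:\Sigma^n\to[-U,U]$ be $(r,g)$-compressible, where $r\ge1$, and let $0<\eps<1$. Suppose we have a $(\delta,\nu)$-noisy oracle for $f$, and that
\begin{equation}\label{eq:condition}
g+\delta\sqrt r\;\le\;\kappa:=\frac{\eps^3}{1200\,n^2\sqrt q}\,.
\end{equation}
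Then $f$ can be $\eps$-learned under any distribution on $\Sigma^n$ using $\poly(n,q,r,U,\nu,1/\eps)$ samples, queries and time.
\end{theorem}

\section{Technical Overview}\label{sec:overview}

\subsection{Idealized Representation}

Suppose first that every $\mathbf F^{(t)}$ has rank $r$ and that queries are exact. Draw samples $x^1,\dots,x^m$. For most new inputs $x$, the row of $x_{\le t}$ is a bounded linear combination of the rows of the $x^i_{\le t}$. Call the coefficient vector $\alpha_t$. If we know how to rewrite the row of each $x^i_{<t}x_t$ in terms of the rows of the $x^i_{\le t}$, we can pass from $\alpha_{t-1}$ to $\alpha_t$. At the end, $f(x)=\sum_i\alpha_n[i]f(x^i)$.

\paragraph{Challenges} With noise, each such change of basis may multiply the error. This is the obstacle that \cite{LM24} overcame. For networks there is a second one. The matrix of a neuron has entries $\sigma(s_h+s'_z)$, where $s_h$ and $s'_z$ are the two parts of its pre-activation. Rounding $s_h$ to a grid of $r$ values gives rank $r$ with entrywise error of order $1/r$. An analysis that multiplies the entrywise error by the rank therefore gives nothing, however large we take $r$.

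\subsection{Learning the Representation}

We change the way error is measured. Truncating the Fourier series of $\sigma$ after $r$ terms leaves a remainder that is $g$-factorable with $g$ of order $1/\sqrt r$. As an entrywise bound this is worse than rounding. However, it implies that any $m\times m$ table of the remainder has nuclear norm at most $gm$, so only a $g/\lambda$ fraction of its singular values exceed a threshold $\lambda$. We absorb these into the low-rank part. For large $m$, the table of $f$ is then a matrix whose rank is a small fraction of $m$, plus a matrix of \emph{operator norm} at most $\lambda$.

It follows that most rows are combinations of the other rows with coefficients of Euclidean norm at most $1$, and with total Euclidean error $O(\lambda)$. Neither bound depends on $r$ or $m$. This replaces the barycentric spanners of \cite{LM24}.

The perturbation $\tf-f$ is handled in the same way. Its table has Frobenius norm at most $m\delta$, so at most an $m\delta^2/\lambda^2$ fraction of its singular values exceed $\lambda$. As $m$ is proportional to the width, this is the source of the threshold $k^{-1/2}$.

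\subsection{Prediction Step}

Given $x$, we search for vectors $\alpha_1,\dots,\alpha_n$ in the unit ball such that consecutive combinations nearly agree on all sampled futures. Because the histories of $x$ are spanned by the sample, such vectors exist. The ones we find may be far from the intended ones, but this does no harm. The futures of $x$ are also spanned by the sample, so agreement on sampled futures implies agreement on the true future of $x$. A telescoping sum then bounds the error by $O(n\lambda)$.

\subsection{Organization}

Section~\ref{sec:basic} shows that our models are compressible, and Section~\ref{sec:geometry} develops the Euclidean spanners. Sections~\ref{sec:learning} and~\ref{sec:prediction} give the two halves of the algorithm and prove the upper bounds. Section~\ref{sec:lower} proves Theorem~\ref{thm:hard}.

\section{Basic Results}\label{sec:basic}

\subsection{Factorable Matrices}

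\begin{fact}\label{fact:factorable}
\begin{enumerate}
\item If $E_\ell$ is $g_\ell$-factorable and $\sum_\ell g_\ell<\infty$, then $\sum_\ell E_\ell$ is $(\sum_\ell g_\ell)$-factorable.
\item A $g$-factorable matrix remains so if we transpose it, delete or repeat rows or columns, or scale rows or columns by numbers in $[-1,1]$.
\item A $g$-factorable $a\times b$ matrix has nuclear norm at most $g\sqrt{ab}$.
\end{enumerate}
\end{fact}
\begin{proof}
For the first part, take direct sums of the vectors. For the second, apply the same operations to the vectors. The third follows from $\norm{XY^\top}_*\le\norm X_F\norm Y_F$.
\end{proof}

In particular, both parameters of compressibility add under sums of matrices, and neither increases under the operations in the second part.

\subsection{Compressible Models}

The next proof uses Bernstein's classical argument that a Lipschitz function has an absolutely convergent Fourier series.

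\begin{lemma}\label{lem:lipschitz}
Let $\sigma$ be $1$-Lipschitz, and let $s_h,s'_z$ be real numbers with $|s_h+s'_z|\le R$ for all $h,z$. For every integer $N\ge1$, the matrix with entries $\sigma(s_h+s'_z)$ is $(2N+1,R/\sqrt N)$-compressible.
\end{lemma}
\begin{proof}
We may assume $R>0$. Let $\bar\sigma$ be the function of period $4R$ that equals $\sigma(u)$ on $[-R,R]$ and $\sigma(2R-u)$ on $[R,3R]$. It is $1$-Lipschitz. Write its Fourier series as
\[
A_0+\sum_{\ell\ge1}A_\ell\cos(\omega_\ell u+\phi_\ell),\qquad\omega_\ell=\frac{\pi\ell}{2R},
\]
with $A_\ell\ge0$ for $\ell\ge1$. Parseval's identity for $\bar\sigma'$ gives $\sum_{\ell\ge1}A_\ell^2\omega_\ell^2\le2$. By Cauchy--Schwarz,
\[
\sum_{\ell>N}A_\ell\le\sqrt2\cdot\frac{2R}{\pi}\Big(\sum_{\ell>N}\ell^{-2}\Big)^{1/2}\le\frac R{\sqrt N}\,.
\]
So the series converges absolutely, and its sum is $\bar\sigma$. Now
\[
\cos(\omega(s+s')+\phi)=\big\langle(\cos(\omega s+\phi),-\sin(\omega s+\phi)),\,(\cos\omega s',\sin\omega s')\big\rangle
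\]
is an inner product of unit vectors in $\R^2$. Hence the $\ell$th term gives a matrix that has rank at most $2$ and is $A_\ell$-factorable. The terms with $\ell\le N$ have total rank at most $2N+1$, and Fact~\ref{fact:factorable} handles the rest.
\end{proof}

\begin{claim}\label{claim:network}
Let $\Sigma\subset[-1,1]$ be finite. For every $N\ge1$, a network of width $k$ and norm at most $L$ is $(3kN,L/\sqrt N)$-compressible on $\Sigma^n$.
\end{claim}
\begin{proof}
The number $\langle w_j,hz\rangle$ is a function of $h$ plus a function of $z$, and its magnitude is at most $\norm{w_j}_1$. Apply Lemma~\ref{lem:lipschitz} to each neuron and add.
\end{proof}

\begin{claim}\label{claim:attention}
For every $N\ge1$, the attention layer \eqref{eq:attention} is $\big(6HqN,\,2Hq(2B+\log n)/\sqrt N\big)$-compressible.
\end{claim}
\begin{proof}
The matrix $\mathbf F^{(n)}$ has one column, so let $t<n$. Fix a head and fix the value $o$ of the last token. Let $Z_h$ and $Z'_z$ be the contributions of the history and the future to the denominator of this head, and write their contributions to the numerator as $V_hZ_h$ and $V'_zZ'_z$. Then $|V_h|,|V'_z|\le1$. With $\varphi(u)=1/(1+e^{-u})$, the head outputs
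\[
V_h\,\varphi(\log Z_h-\log Z'_z)+V'_z\,\varphi(\log Z'_z-\log Z_h)\,.
\]
Apply Lemma~\ref{lem:lipschitz} to both occurrences of $\varphi$, with $R=2B+\log n$. Scale by $V_h$ or $V'_z$, and zero out the columns whose last token is not $o$. Summing over heads and over $o$ expresses $\mathbf F^{(t)}$ as a sum of $2Hq$ such matrices.
\end{proof}

\begin{claim}\label{claim:logit}
Fix a mixture of $k$ multinomial logits and an item $i$. For $x\in\{0,1\}^n$, let $f_i(x)$ be the probability that $i$ is chosen from the slate $\{l:x_l=1\}\cup\{i\}$. For every $N\ge1$, the function $f_i$ is $(kN,1/N)$-compressible.
\end{claim}
\begin{proof}
We have $f_i(x)=\sum_j\pi_j\big(1+\sum_{l\ne i}x_la_{jl}/a_{ji}\big)^{-1}$. Thus $\mathbf F^{(t)}$ is a convex combination of $k$ matrices with entries $1/(1+s+s')$, where $s\ge0$ depends on the row and $s'\ge0$ on the column. Put $y=s/(1+s)$ and $y'=s'/(1+s')$. Then
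\[
\frac1{1+s+s'}=\frac{(1-y)(1-y')}{1-yy'}=\sum_{\ell\ge0}(1-y)y^\ell\cdot(1-y')(y')^\ell\,.
\]
The terms with $\ell<N$ have rank at most $N$. The others form a $(1/N)$-factorable matrix, because $\sum_{\ell\ge N}(1-y)^2y^{2\ell}\le(1-y)y^{2N}\le1/N$.
\end{proof}

\section{Geometric Results}\label{sec:geometry}

\begin{definition}[Spanned Row]
A row of a matrix is $\lambda$-spanned if it is within Euclidean distance $\sqrt2\lambda$ of a linear combination of the \emph{other} rows whose coefficient vector has Euclidean norm at most $1$.
\end{definition}

We first use leverage scores to show that a matrix close to low rank in operator norm has few rows that are not spanned.

\begin{lemma}\label{lem:leverage}
Let $W=A+X$, where $A$ has rank at most $\rho$ and $\norm X_{\op}\le\lambda$. Then all but at most $2\rho$ rows of $W$ are $\lambda$-spanned.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto the column space of $A$. Its diagonal entries are nonnegative and sum to at most $\rho$, so at most $2\rho$ of them exceed $1/2$. Take $i$ with $\Pi_{ii}\le1/2$, and set
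\[
w=\frac{(I-\Pi)e_i}{1-\Pi_{ii}}\,.
\]
Then $w[i]=1$ and $\norm w^2=1/(1-\Pi_{ii})\le2$. So the remaining coordinates of $w$ have norm at most $1$. Since $w^\top A=0$, we have $\norm{w^\top W}=\norm{w^\top X}\le\sqrt2\lambda$. The coefficients $-w[j]$ for $j\ne i$ show that row $i$ is $\lambda$-spanned.
\end{proof}

\begin{corollary}\label{coro:spanned}
Let $W$ have $M$ rows and at most $2qM$ columns, and suppose it is entrywise within $\delta$ of an $(r,g)$-compressible matrix. Then the fraction of its rows that are not $\lambda$-spanned is at most
\[
2\left(\frac rM+\frac{2\sqrt{2q}\,g}{\lambda}+\frac{8qM\delta^2}{\lambda^2}\right).
\]
\end{corollary}
\begin{proof}
Write $W=A+E+\Delta$, where $A$ has rank at most $r$, $E$ is $g$-factorable, and the entries of $\Delta$ have magnitude at most $\delta$. By Fact~\ref{fact:factorable}, $\norm E_*\le gM\sqrt{2q}$, so at most $2gM\sqrt{2q}/\lambda$ singular values of $E$ exceed $\lambda/2$. Also $\norm\Delta_F^2\le2qM^2\delta^2$, so at most $8qM^2\delta^2/\lambda^2$ singular values of $\Delta$ exceed $\lambda/2$. Move the corresponding terms of both singular value decompositions into $A$. What remains of $E+\Delta$ has operator norm at most $\lambda$, and Lemma~\ref{lem:leverage} applies.
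\end{proof}

\section{Learning Algorithm}\label{sec:learning}

In this section and the next we work under the hypotheses of Theorem~\ref{thm:general}. Set
\begin{equation}\label{eq:params}
\lambda=\frac\eps{12n},\qquad\beta=\frac{\eps^2}{24n},\qquad M=\lceil r/\beta\rceil,\qquad m=M-1\,.
\end{equation}
Note that $M\le2r/\beta$ and $\kappa\le\beta\lambda/(4\sqrt q)$.

\subsection{Building the Tables}

For samples $x^1,\dots,x^m$, a position $t\in[n]$ and a symbol $o\in\Sigma$, define $m\times m$ matrices
\[
\mP^{(t)}[i,j]=\tf(x^i_{\le t}\,x^j_{>t}),\qquad\mT^{(t)}_o[i,j]=\tf(x^i_{<t}\,o\,x^j_{>t})\,.
\]
Every entry of $\mP^{(t)}$ is also an entry of some $\mT^{(t)}_o$. So the tables involve at most $Q=nqm^2$ inputs.

\begin{algo}[Learning the Tables]\label{alg:learn}\leavevmode
\begin{enumerate}
\item Draw $x^1,\dots,x^m$ independently from $\calD$.
\item Query each input appearing in the tables $1+\lceil2Q\nu^2m^2/(\eps\lambda^2)\rceil$ times, and average the answers.
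\item Output the resulting estimates $\wh\mP^{(t)}$ and $\wh\mT^{(t)}_o$, for all $t\in[n]$ and $o\in\Sigma$.
\end{enumerate}
\end{algo}

\begin{claim}\label{claim:estimates}
With probability at least $1-\eps/2$, for all $t$ and $o$,
\begin{equation}\label{eq:estimates}
\norm{\wh\mP^{(t)}-\mP^{(t)}}_{\op}\le\lambda,\qquad\norm{\wh\mT^{(t)}_o-\mT^{(t)}_o}_{\op}\le\lambda\,.
\end{equation}
\end{claim}
\begin{proof}
Condition on the samples. The noise terms are uncorrelated, so by Chebyshev's inequality each average is within $\lambda/m$ of its mean except with probability $\eps/(2Q)$. Take a union bound. An $m\times m$ matrix with entries bounded by $\lambda/m$ has operator norm at most $\lambda$.
\end{proof}

\subsection{The Sample Spans Most Inputs}

For each $t\in[n]$ we form two lists, keeping repetitions. The list of futures $\calZ_t$ consists of $x^j_{>t}$ for $j\in[m]$ and, when $t<n$, of $o\,x^j_{>t+1}$ for $j\in[m]$ and $o\in\Sigma$. The list of histories $\calH_t$ consists of $x^i_{\le t}$ for $i\in[m]$, and of $x^i_{<t}\,o$ for $i\in[m]$ and $o\in\Sigma$.

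\begin{definition}[Covered Input]
An input $x$ is covered if for every $t\in[n]$ there are $a_t,b_t\in\R^m$ of norm at most $1$ such that
\begin{align}
\sum_{z\in\calZ_t}\Big(\tf(x_{\le t}\,z)-\sum_{i=1}^m a_t[i]\,\tf(x^i_{\le t}\,z)\Big)^2&\le2\lambda^2,\label{eq:rows}\\
\sum_{h\in\calH_t}\Big(\tf(h\,x_{>t})-\sum_{j=1}^m b_t[j]\,\tf(h\,x^j_{>t})\Big)^2&\le2\lambda^2.\label{eq:cols}
\end{align}
\end{definition}

\begin{lemma}\label{lem:covered}
With probability at least $1-\eps/2$ over the samples, an input $x\sim\calD$ is covered with probability at least $1-\eps$.
\end{lemma}
\begin{proof}
Write $x^0=x$, so that $x^0,\dots,x^m$ are $M$ independent samples from $\calD$. Let $\calZ_t^+$ and $\calH_t^+$ be the lists built from all $M$ of them. Each has length at most $(q+1)M\le2qM$.

Fix $t$, and let $W$ be the matrix with entries $\tf(x^i_{\le t}\,z)$, for $0\le i\le m$ and $z\in\calZ_t^+$. It is entrywise within $\delta$ of a matrix obtained from $\mathbf F^{(t)}$ by deleting and repeating rows and columns, which is $(r,g)$-compressible. By \eqref{eq:condition} and \eqref{eq:params},
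\[
\frac rM\le\beta,\qquad\frac{2\sqrt{2q}\,g}\lambda\le\beta,\qquad\frac{8qM\delta^2}{\lambda^2}\le\frac{16q\kappa^2}{\beta\lambda^2}\le\beta\,.
\]
So by Corollary~\ref{coro:spanned}, for every outcome of the samples, at most a $6\beta$ fraction of the rows of $W$ fail to be $\lambda$-spanned.

Permuting the samples preserves their joint distribution, permutes the rows of $W$ in the same way, and reorders its columns. Hence all rows have the same probability of failing, and this probability is at most $6\beta$. If row $0$ is $\lambda$-spanned, then \eqref{eq:rows} follows by restricting from $\calZ_t^+$ to $\calZ_t$.

The same argument applies to the matrix with entries $\tf(h\,x^j_{>t})$, with rows indexed by $0\le j\le m$ and columns by $h\in\calH_t^+$. It shows that \eqref{eq:cols} can be satisfied except with probability $6\beta$. Altogether, over the choice of both $x$ and the samples, $x$ fails to be covered with probability at most $12n\beta=\eps^2/2$. Markov's inequality finishes the proof.
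\end{proof}

The proof does not use any independence between the history and the future of an input. This is what allows $\calD$ to be arbitrary.

\section{Prediction Procedure}\label{sec:prediction}

\begin{algo}[Prediction]\label{alg:predict}
The input is $x\in\Sigma^n$ and the tables from Algorithm~\ref{alg:learn}.
\begin{enumerate}
\item Set $\alpha_0=e_1\in\R^m$.
\item Over all $\alpha_1,\dots,\alpha_n\in\R^m$ of norm at most $1$, minimize
\begin{equation}\label{eq:program}
\max_{t\in[n]}\norm{\alpha_{t-1}^\top\wh\mT^{(t)}_{x_t}-\alpha_t^\top\wh\mP^{(t)}}
\end{equation}
to within additive error $\lambda$.
\item Output the first coordinate of $\alpha_n^\top\wh\mP^{(n)}$ as $\wh f(x)$.
\end{enumerate}
\end{algo}

The second step minimizes a convex function over a product of unit balls. When \eqref{eq:estimates} holds, its Lipschitz constant is polynomially bounded, so projected subgradient descent solves it deterministically in polynomial time.

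We use the two halves of the definition of a covered input separately. The first shows that the program has a good solution.

\begin{claim}\label{claim:complete}
If \eqref{eq:estimates} holds and $x$ is covered, then the vectors found by Algorithm~\ref{alg:predict} satisfy
\begin{equation}\label{eq:consistent}
\norm{\alpha_{t-1}^\top\mT^{(t)}_{x_t}-\alpha_t^\top\mP^{(t)}}\le8\lambda\qquad\text{for all }t\in[n].
\end{equation}
\end{claim}
\begin{proof}
Let $a_1,\dots,a_n$ be as in \eqref{eq:rows}, and let $a_0=e_1$. Let $y_t\in\R^m$ be the row vector with entries $y_t[j]=\tf(x_{\le t}\,x^j_{>t})$. Restricting \eqref{eq:rows} to the futures $x^j_{>t}$ gives
\[
\norm{y_t-a_t^\top\mP^{(t)}}\le\sqrt2\lambda\,.
\]
For $t\ge2$, restricting \eqref{eq:rows} at position $t-1$ to the futures $x_t\,x^j_{>t}$ gives
\[
\norm{y_t-a_{t-1}^\top\mT^{(t)}_{x_t}}\le\sqrt2\lambda\,.
\]
This also holds for $t=1$, because every row of $\mT^{(1)}_{x_1}$ equals $y_1$. By \eqref{eq:estimates}, the value of \eqref{eq:program} at $a_1,\dots,a_n$ is at most $2\sqrt2\lambda+2\lambda\le5\lambda$. So the solution we find has value at most $6\lambda$. Applying \eqref{eq:estimates} again gives \eqref{eq:consistent}.
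\end{proof}

The second half shows that every good solution predicts correctly.

\begin{lemma}\label{lem:sound}
Let $x$ be covered and let $\alpha_0=e_1$. If $\alpha_1,\dots,\alpha_n$ have norm at most $1$ and satisfy \eqref{eq:consistent}, then
\[
\Big|\tf(x)-\sum_{i=1}^m\alpha_n[i]\,\tf(x^i)\Big|\le10n\lambda\,.
\]
\end{lemma}
\begin{proof}
For $0\le t\le n$, let
\[
\Phi_t=\sum_{i=1}^m\alpha_t[i]\,\tf(x^i_{\le t}\,x_{>t})\,.
\]
Then $\Phi_0=\tf(x)$ and $\Phi_n=\sum_i\alpha_n[i]\tf(x^i)$. It suffices to prove that $|\Phi_{t-1}-\Phi_t|\le10\lambda$ for each $t\in[n]$.

Define a vector $w$ indexed by the list $\calH_t$ as follows. It equals $-\alpha_t[i]$ at the entry $x^i_{\le t}$, it equals $\alpha_{t-1}[i]$ at the entry $x^i_{<t}\,o$ with $o=x_t$, and it is zero elsewhere. These are different positions in the list, so $\norm w\le\sqrt2$. For a future $z$, let $c(z)$ be the vector $(\tf(hz))_{h\in\calH_t}$. Then
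\[
\Phi_{t-1}-\Phi_t=\langle w,c(x_{>t})\rangle\,,
\]
while $\langle w,c(x^j_{>t})\rangle$ is the $j$th coordinate of the vector in \eqref{eq:consistent}. By \eqref{eq:cols} we can write $c(x_{>t})=\sum_jb_t[j]\,c(x^j_{>t})+u$ with $\norm{b_t}\le1$ and $\norm u\le\sqrt2\lambda$. Cauchy--Schwarz now gives
\[
|\Phi_{t-1}-\Phi_t|\le\norm{b_t}\cdot8\lambda+\norm w\norm u\le10\lambda\,.\qedhere
\]
\end{proof}

We can now prove the upper bounds.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
With probability at least $1-\eps$, the conclusions of Claim~\ref{claim:estimates} and Lemma~\ref{lem:covered} both hold. Assume they do, and let $x$ be covered. Since $\mP^{(n)}[i,1]=\tf(x^i)$, the bound \eqref{eq:estimates} shows that $\wh f(x)$ is within $\lambda$ of $\sum_i\alpha_n[i]\tf(x^i)$. By Claim~\ref{claim:complete} and Lemma~\ref{lem:sound}, and since $\delta\le\kappa\le\lambda$,
\[
|\wh f(x)-f(x)|\le\lambda+10n\lambda+\delta\le12n\lambda=\eps\,.
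\]
Covered inputs have probability at least $1-\eps$ under $\calD$. Finally $m=O(nr/\eps^2)$, so both algorithms run within the claimed bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\calX=\{0,1\}^n$, let $\Sigma=\{0,1\}$. Otherwise let $\Sigma$ be an evenly spaced grid of $\lceil2L/\eps\rceil+1$ points from $-1$ to $1$, and round every sample and every input of the hypothesis to the nearest point of $\Sigma^n$. Rounding moves each coordinate by at most $\eps/(2L)$, and so changes $f$ by at most $\eps/2$. In both cases $q\le4L/\eps$, and it suffices to $(\eps/2)$-learn $f$ under the resulting distribution on $\Sigma^n$.

Let $\kappa$ be as in \eqref{eq:condition} with $\eps/2$ in place of $\eps$, and let $N=\lceil4L^2/\kappa^2\rceil\le5L^2/\kappa^2$. By Claim~\ref{claim:network}, $f$ is $(r,g)$-compressible with $g\le\kappa/2$ and $r=3kN\le15kL^2/\kappa^2$. Therefore \eqref{eq:condition} holds whenever
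\[
\delta\le\frac{\kappa^2}{8L\sqrt k}\,.
\]
Since $\kappa^2=\Omega(\eps^7/(n^4L))$, this follows from our assumption on $\delta$ when $c$ is small enough. Now apply Theorem~\ref{thm:general} with $U=2L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:other}]
For the first part, choose a polynomially large $N$ in Claim~\ref{claim:attention} so that $g\le\kappa/2$, and apply Theorem~\ref{thm:general}. For the second, offering a slate that contains $i$ and recording whether $i$ is chosen gives a $(0,1)$-noisy oracle for $f_i$. By Claim~\ref{claim:logit} and Theorem~\ref{thm:general}, we can $(\eps/n)$-learn each $f_i$ in polynomial time. A union bound over the $n$ items completes the proof.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We use the decision version of Learning with Errors \cite{Reg09}, with polynomial modulus and an arbitrarily small inverse polynomial noise rate. In the usual formulation, $\chi$ below is a discrete Gaussian with a negligible tail removed.

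\begin{assumption}[LWE]\label{assume:lwe}
For every constant $K\ge1$ there are a modulus $p$ with $d^K\le p\le\poly(d)$, and an efficiently samplable distribution $\chi$ on integers of magnitude at most $p/d^K$, with the following property. Let $s\in\Z_p^d$ be uniform. No polynomial time algorithm has non-negligible advantage in distinguishing independent pairs $(a,\langle a,s\rangle+e\bmod p)$, where $a\in\Z_p^d$ is uniform and $e\sim\chi$, from independent uniform elements of $\Z_p^d\times\Z_p$.
\end{assumption}

This assumption implies that one-way functions exist, so we may use the following result.

\begin{fact}[\cite{Rom90}; see also \cite{Gol04}]\label{fact:signature}
If one-way functions exist, there is a stateless signature scheme with deterministic verification in which honest signatures always verify, and which is unforgeable in the following sense. A polynomial time algorithm, given the verification key and a signing oracle, has only negligible probability of producing a valid signature on a message that it did not submit to the oracle.
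\end{fact}

Following Angluin and Kharitonov \cite{AK95}, we will arrange that queries at unsigned inputs reveal nothing. Theorem~\ref{thm:main} indicates that a narrow network cannot do this with high precision. The next lemma shows that it can with precision about $k^{-1/2}$.

\begin{lemma}\label{lem:sparsify}
Let $Ax=b$ be a system of linear equations with integer coefficients, and let $v\in\R^n$. Define
\[
\psi(x)=\cos(\langle v,x\rangle)\cdot\mathbf 1[Ax=b]\,.
\]
For large $n$ and every $k\ge n^7$, there is a ReLU network $f$ of width $k$ and norm at most $40n^2$ such that $|f(x)-\psi(x)|\le32\pi^2n^{5/2}/\sqrt k$ for all $x\in\{0,1\}^n$.
\end{lemma}
\begin{proof}
Let $\theta$ have independent coordinates, uniform in $[0,2\pi)$, one for each equation. Since $Ax-b$ is an integer vector,
\[
\psi(x)=\E_\theta\cos\big(\langle v,x\rangle+\langle\theta,Ax-b\rangle\big)=\E_\theta\cos\big(\langle w_\theta,x\rangle+\phi_\theta\big)\,.
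\]
Because $x$ is also an integer vector, we may reduce modulo $2\pi$ so that $\phi_\theta$ and all coordinates of $w_\theta$ lie in $[-\pi,\pi]$. The argument of the last cosine then lies in $[-R,R]$, where $R=2\pi n$. For $u\in[-R,R]$, integration by parts gives $\int_{-R}^R\cos(\tau)\relu(u-\tau)\,d\tau=1-\cos u$. So with $\tau$ uniform in $[-R,R]$,
\[
\psi(x)=1-\E_{\theta,\tau}\big[2R\cos(\tau)\,\relu(\langle w_\theta,x\rangle+\phi_\theta-\tau)\big]\,.
\]
Let $f$ be obtained by replacing the expectation with an average over $k$ independent draws. The quantity in brackets has magnitude at most $4R^2$. By Hoeffding's inequality, for each $x$ the error exceeds $8R^2\sqrt{n/k}=32\pi^2n^{5/2}/\sqrt k$ with probability at most $2e^{-2n}$. Since $2^n\cdot2e^{-2n}<1$, some draw works for all $x$. In the form of Definition~\ref{def:network}, the weight vectors have total $\ell_1$ norm at most $2R\cdot\pi n\le40n^2$. Also $|f(0)|\le2$ for large $n$.
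\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose such a learner exists. We describe a random instance, and then use the learner to contradict Assumption~\ref{assume:lwe}.

\paragraph{The instance.} Generate keys for the scheme of Fact~\ref{fact:signature} with security parameter $d$. Messages have $d^2$ bits, and we read a message as a vector $a$ of $d$ integers with $d$ bits each. Write the verification algorithm as a circuit of NAND gates. Introduce one Boolean variable for each wire, including the input wires, and one auxiliary variable for each gate. For a gate with inputs $y_1,y_2$, output $y_3$ and auxiliary variable $y_4$, impose the equation
\[
y_1+y_2+2y_3-y_4=2\,.
\]
For each Boolean $y_1,y_2$ it has exactly one Boolean solution, and in this solution $y_3=\mathrm{NAND}(y_1,y_2)$. Add equations that set the key wires to the verification key and the output wire to $1$. We obtain a system $Ax=b$ in $n=\poly(d)$ variables. Each of its Boolean solutions contains a message $a=a(x)$ and a valid signature on it. Conversely, each validly signed message extends efficiently to a solution.

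Let $k=n^C$. Choose a constant $K$ such that $2\pi d^{-K}+2^{-d}\le1/\sqrt k$ for large $d$, and take $p$ and $\chi$ from Assumption~\ref{assume:lwe}. Draw $s\in\Z_p^d$ uniformly, and draw $e_a\sim\chi$ independently for every message $a$. Define
\[
\psi(x)=\cos\left(\frac{2\pi\langle a(x),s\rangle}p\right)\mathbf 1[Ax=b],\qquad
\tf(x)=\cos\left(\frac{2\pi(\langle a(x),s\rangle+e_{a(x)})}p\right)\mathbf 1[Ax=b],
\]
where the cosine in $\tf$ is computed to accuracy $2^{-d}$. Then $|\tf-\psi|\le1/\sqrt k$ everywhere. Since $\langle a(x),s\rangle$ is linear in $x$, Lemma~\ref{lem:sparsify} gives a ReLU network $f$ of width $k$ and norm at most $40n^2$ such that, for large $d$,
\[
|f-\tf|\le\frac{32\pi^2n^{5/2}+1}{\sqrt k}\le\frac{n^3}{\sqrt k}\le0.1\,.
\]
To sample from $\calD$, draw $a\in\{0,\dots,p-1\}^d$ uniformly, sign it, and extend it to a solution of $Ax=b$. For every outcome of the keys, $s$ and the errors, $(f,\tf,\calD)$ is a legal instance for the learner.

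\paragraph{The distinguisher.} We are given pairs $(a_i,y_i)\in\Z_p^d\times\Z_p$. We generate the keys ourselves and run the learner. When it asks for its $i$th sample, we sign $a_i$ and return the corresponding solution. We answer a query $x$ as follows.
\begin{itemize}
\item If $Ax\ne b$, return $0$.
\item If $Ax=b$ and $a(x)$ is a message $a_i$ that we have already signed, return $\cos(2\pi y_i/p)$, computed as in $\tf$.
\item Otherwise, abort and reject.
\end{itemize}
When the learner outputs $\wh f$, take a fresh pair $(a^*,y^*)$, sign $a^*$, and extend it to a solution $x^*$. Accept if
\[
|\wh f(x^*)-\cos(2\pi y^*/p)|\le0.2\,.
\]
We also reject if the learner or its hypothesis exceeds its time bound.

Suppose the pairs are LWE samples. An abort yields a forged signature, so it has negligible probability: a forger could generate the pairs itself and run the same simulation with its signing oracle. The messages are also distinct except with negligible probability. Outside these two events, the simulation is a run of the learner on the random instance above, and $\cos(2\pi y^*/p)$ is the value $\tf(x^*)$. With probability at least $0.9^2$ such a run has $|\wh f(x^*)-f(x^*)|\le0.1$. So we accept with probability at least $0.81-o(1)$.

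Suppose instead that the pairs are uniform. Then $y^*$ is uniform and independent of $\wh f(x^*)$. For an interval $I$ of length $0.4$, the points $u\in\R/\Z$ with $\cos(2\pi u)\in I$ form at most two arcs, of total length at most $\arccos(0.6)/\pi<0.3$. So we accept with probability at most $0.3+2/p$. The distinguisher thus has constant advantage, contradicting Assumption~\ref{assume:lwe}.
\end{proof}

\end{document}
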